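# A Direct Correctness Proof of Graphical EM Learning for Parameterized Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical EM algorithm of Kameya and Sato learns the parameters of a PRISM program by two passes over its support graphs. We give a short, self-contained proof of its correctness. We apply $e^y\ge 1+y$ at each table atom and add the results, weighted by outside probabilities. All intermediate atoms cancel, and the remaining inequality yields both the increase of the likelihood and the stationarity of the limit points. The proof needs no hidden variable, no enumeration of explanations and no correctness theorem for back-propagation. We also show by example that "locally maximizes" in the original theorem can only be understood in a first-order sense.

## 1 Introduction

PRISM is a logic programming language with random switches, in which one can write hidden Markov models (HMMs), probabilistic context-free grammars (PCFGs) and Bayesian networks. Kameya and Sato [8] gave it a learning procedure, *learn-gEM*, which runs on tabulated explanations. Their Theorem 1 states that this procedure finds parameters that "(locally) maximize" the likelihood. They derive a naive EM algorithm and assert that *learn-gEM* is equivalent to it, omitting the details. In this paper, we prove correctness directly on the support graphs.

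The statement needs one qualification. Read literally, as a promise of a local maximum, it is false, even for an open set of initial parameters (Sec. 4.4). We prove it in the sense usual for EM algorithms, for every program and every starting point on which the procedure is meant to run. The likelihood increases and converges, the procedure halts, and every limit point is stationary. If the parameters converge from a positive start, their limit also satisfies the first-order conditions for a maximum, boundary conditions included.

Sec. 2 reviews earlier proofs, and Sec. 3 fixes the setting. The proof is in Secs. 4.2 and 4.3. Sec. 4.4 discusses the limits of the theorem and the naive algorithm, Sec. 5 recalls the running time, and Sec. 6 concludes.

## 2 Background

### 2.1 Counting approach and differential approach

Existing justifications of inside-outside learning are of two kinds. The *counting approach* regards a complete derivation as hidden data. It shows that the two passes compute expected counts, and then appeals to the theory of EM [5, 14]. This is the route indicated in [8] and developed in [12]. Lafferty [9] and Prescher [11] follow it for PCFGs.

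The *differential approach* regards the inside pass as the evaluation of a polynomial, and the outside pass as its differentiation by back-propagation. It is explained by Darwiche [4] for Bayesian networks and by Eisner [7] for grammars. The update then becomes the transformation of Baum and Eagon [1], which increases any polynomial with non-negative coefficients.

The closest work to ours is that of Zhao, Poupart and Gordon [15] on sum-product networks. They expand the network into trees, bound the log-likelihood by its tangent in logarithmic coordinates, and compute that tangent by back-propagation. A recent treatment for probabilistic circuits is [10].

### 2.2 What the existing proofs require

The shortest earlier route we know combines [7] with [1] or [15]. It contains two separate arguments. Jensen's inequality over all derivations gives a lower bound whose coefficients are derivatives of the log-likelihood. An induction with the chain rule then shows that the algorithm computes those derivatives. Stationarity is usually obtained from a general convergence theorem such as [14].

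### 2.3 The idea of the proof

We replace the two arguments by one, proving the lower bound for the numbers the algorithm outputs without first finding out what they mean. We use only that the weight entering a table atom equals the weight leaving it, which can be read off the assignment statements.

The ingredients are known. These weights are the *flows* of probabilistic circuits [3], and cancelling node values against a conserved flow is the weak duality argument of network optimization. The bound itself is the usual EM bound. Reading a gradient off a touching lower bound is done, for example, in [2]. Our boundary argument is the usual one for multiplicative updates (cf. [13]). Our contribution is the derivation of the bound by cancellation on the graph.

## 3 PRISM programs

A PRISM program $DB=F\cup R$ consists of definite clauses $R$ and *switch atoms* $\mathtt{msw}(i,n,v)\in F$. Such an atom says that trial $n$ of switch $i$ gives the value $v$, taken from a finite set $V_i$. It has probability $\theta_{i,v}$, and distinct pairs $(i,n)$ are independent. All other atoms take their truth values from the least Herbrand model.

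Let $\mathcal G=\langle G_1,\dots,G_T\rangle$ be the observed goals. The procedure operates under the following standing assumption of [8].

**Assumption 1.** *Each $G_t$ has a* support graph. *This is a finite list of* table atoms *$\tau_0=G_t,\tau_1,\dots,\tau_K$, each with a finite family $\tilde\psi(\tau_k)$ of finite sets of atoms, called* t-explanations *and read as conjunctions. The completion of $R$ entails $\tau_k\leftrightarrow\bigvee_{S\in\tilde\psi(\tau_k)}S$. Moreover, for all parameter values:*

1. *each $S\in\tilde\psi(\tau_k)$ is a subset of $F\cup\{\tau_{k+1},\dots,\tau_K\}$;*
2. *the t-explanations of a table atom are mutually exclusive;*
3. *the atoms of a t-explanation are jointly independent.*

This is Assumption 2 of [8], including the exclusiveness stated in its footnote 14. The uniqueness condition of [8] will not be needed.

Let $\Theta$ be the product of the probability simplices of the switches occurring in the graphs. The likelihood is $\Lambda(\theta)=\prod_tP_{DB}(G_t=1\mid\theta)$. We attach to each atom a polynomial with non-negative coefficients in the variables $x_{i,v}$:

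$$
f_{\mathtt{msw}(i,n,v)}(x)=x_{i,v},\qquad f_\tau(x)=\sum_{S\in\tilde\psi(\tau)}\ \prod_{A\in S}f_A(x). \tag{1}
$$

Probabilities add over exclusive events and multiply over independent ones. Hence induction from $\tau_K$ down to $\tau_0$ gives $f_\tau(\theta)=P_{DB}(\tau=1\mid\theta)$ for $\theta\in\Theta$. The function $\lambda(x)=\sum_t\log f_{G_t}(x)$ therefore equals $\log\Lambda$ on $\Theta$.

Write $\partial_{i,v}$ for $\partial/\partial x_{i,v}$. For $\theta\in\Theta$ with $\Lambda(\theta)>0$, put

$$
g_{i,v}(\theta)=\partial_{i,v}\lambda(\theta)-\sum_{w\in V_i}\theta_{i,w}\,\partial_{i,w}\lambda(\theta).
$$

This is the rate of change of the log-likelihood as the distribution of switch $i$ moves toward the point mass at $v$.

**Definition 1.** *The point $\theta$ is* stationary *if $\theta_{i,v}\,g_{i,v}(\theta)=0$ for all $i,v$. It is* first-order maximal *if $g_{i,v}(\theta)\le0$ for all $i,v$.*

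The first condition says that the gradient vanishes along the smallest face of $\Theta$ containing $\theta$. The second is the Karush-Kuhn-Tucker condition: the derivative toward any $\theta'\in\Theta$, which equals $\sum_{i,v}\theta'_{i,v}\,g_{i,v}(\theta)$, is at most zero.

## 4 Learning PRISM programs

### 4.1 Graphical EM algorithm

We recall one iteration of *learn-gEM* at $\theta\in\Theta$ with $\Lambda(\theta)>0$. For each goal $G_t$, the inside pass uses Eq. 1 to compute $\mathcal P[A]=f_A(\theta)$ and $\mathcal R[S]=\prod_{A\in S}\mathcal P[A]$. The outside pass starts from $\mathcal Q[G_t]=1$, with all other entries of $\mathcal Q$ and all $\eta[t,i,v]$ set to zero. For $\tau=\tau_0,\dots,\tau_K$ in turn, each $S\in\tilde\psi(\tau)$ and each $A\in S$, it performs

$$
\begin{aligned}
\eta[t,i,v]&\mathrel{+}=\mathcal Q[\tau]\,\mathcal R[S] &&\text{if } A=\mathtt{msw}(i,\cdot,v),\\
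\mathcal Q[A]&\mathrel{+}=\mathcal Q[\tau]\,\mathcal R[S]/\mathcal P[A] &&\text{if $A$ is a table atom.}
\end{aligned} \tag{2}
$$

By condition 1, $\mathcal Q[\tau]$ has reached its final value when it is used. The new parameters $\theta^+$ are given by

$$
\eta_{i,v}=\sum_t\frac{\eta[t,i,v]}{\mathcal P[G_t]},\qquad N_i=\sum_v\eta_{i,v},\qquad \theta^+_{i,v}=\frac{\eta_{i,v}}{N_i}.
$$

The procedure stops when $\lambda(\theta^+)-\lambda(\theta)<\varepsilon$.

The code in [8] leaves $0/0$ undefined. We skip any $S$ with $\mathcal R[S]=0$, and leave switch $i$ unchanged if $N_i=0$. Thus $\eta_{i,v}=N_i\theta^+_{i,v}$ in all cases.

### 4.2 Cancellation on support graphs

For a real vector $u$, let $\theta e^u$ be the vector with entries $\theta_{i,v}e^{u_{i,v}}$. It need not lie in $\Theta$.

**Lemma 1.** *For every real vector $u$,*

$$
\lambda(\theta e^u)-\lambda(\theta)\ \ge\ \sum_{i,v}\eta_{i,v}\,u_{i,v}. \tag{3}
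$$

*Proof.* Fix $t$. For each atom $A$, choose a real number $d(A)$ with $f_A(\theta e^u)=\mathcal P[A]\,e^{d(A)}$, taking $d(\mathtt{msw}(i,n,v))=u_{i,v}$. This is possible because $f_A$ has non-negative coefficients, and so vanishes at $\theta e^u$ exactly when it vanishes at $\theta$. Put $d(S)=\sum_{A\in S}d(A)$. By Eq. 1 and $e^y\ge1+y$,

$$
\mathcal P[\tau]=\sum_{S\in\tilde\psi(\tau)}\mathcal R[S]\,e^{d(S)-d(\tau)}\ \ge\ \mathcal P[\tau]+\sum_{S\in\tilde\psi(\tau)}\mathcal R[S]\,d(S)-\mathcal P[\tau]\,d(\tau).
$$

Rearrange, multiply by $\mathcal Q[\tau]\ge0$, and sum over $\tau$:

$$
\begin{aligned}
\sum_\tau\mathcal Q[\tau]\mathcal P[\tau]\,d(\tau)
&\ \ge\ \sum_\tau\sum_{S\in\tilde\psi(\tau)}\sum_{A\in S}\mathcal Q[\tau]\mathcal R[S]\,d(A)\\
&\ =\ \sum_{\tau\ne G_t}\mathcal Q[\tau]\mathcal P[\tau]\,d(\tau)+\sum_{i,v}\eta[t,i,v]\,u_{i,v}.
\end{aligned}
$$

The equality holds because the triple sum is the loop of the outside pass. By Eq. 2, the coefficients of $d(A)$ add up to $\mathcal Q[A]\mathcal P[A]$ for a table atom $A\ne G_t$, and those of $u_{i,v}$ add up to $\eta[t,i,v]$.

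Every table atom except $G_t$ now cancels, leaving $\mathcal P[G_t]\,d(G_t)\ge\sum_{i,v}\eta[t,i,v]\,u_{i,v}$. Divide by $\mathcal P[G_t]$ and sum over $t$. $\square$

### 4.3 Correctness

We use Eq. 3 at the old parameters and at the new ones. At $u=0$ its two sides are equal, so their difference has a minimum there and their derivatives agree. This gives the first identity below, and the second follows by substitution:

$$
\eta_{i,v}=\theta_{i,v}\,\partial_{i,v}\lambda(\theta),\qquad
\theta_{i,v}\,g_{i,v}(\theta)=N_i\,(\theta^+_{i,v}-\theta_{i,v}). \tag{4}
$$

In particular, a zero parameter remains zero.

Next, take $u_{i,v}=\log(\theta^+_{i,v}/\theta_{i,v})$ wherever $\theta^+_{i,v}>0$. Elsewhere $\eta_{i,v}=0$, and we let $u_{i,v}\to-\infty$. Then $\theta e^u\to\theta^+$, and we obtain

$$
\lambda(\theta^+)-\lambda(\theta)\ \ge\ \sum_{i,v}N_i\,\theta^+_{i,v}\log\frac{\theta^+_{i,v}}{\theta_{i,v}}\ \ge\ \frac12\sum_{i,v}N_i\,(\theta^+_{i,v}-\theta_{i,v})^2, \tag{5}
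$$

where terms of the middle sum with $\theta^+_{i,v}=0$ are zero. The last step is Taylor's bound $a\log(a/b)\ge(a-b)+\frac12(a-b)^2$. It holds for probabilities because the second derivative in $a$ is $1/a\ge1$, and its linear terms sum to zero for each switch. We can now state the main result.

**Theorem 1.** *Let $DB$ and $\mathcal G$ satisfy Assumption 1. Let $\theta^{(0)}\in\Theta$ have positive likelihood, and let $\theta^{(m+1)}=(\theta^{(m)})^+$ be the successive updates of learn-gEM.*

1. *Every update that changes the parameters strictly increases the likelihood. The likelihood converges, and learn-gEM halts for every $\varepsilon>0$.*
2. *The sequence $\theta^{(m)}$ has limit points. Each of them is stationary and attains the limiting likelihood.*
3. *If all entries of $\theta^{(0)}$ are positive and $\theta^{(m)}\to\theta^*$, then $\theta^*$ is first-order maximal.*

*Proof.* Part 1 follows from Eq. 5 and from $\lambda\le0$ on $\Theta$.

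For part 2, the iterates stay in the compact set $\{\theta\in\Theta\mid\Lambda(\theta)\ge\Lambda(\theta^{(0)})\}$. On this set $\lambda$, $g_{i,v}$ and $N_i=\sum_v\theta_{i,v}\partial_{i,v}\lambda$ are continuous, so all $N_i$ are bounded by a constant $D$. By Eqs. 4 and 5,

$$
\sum_{i,v}\bigl(\theta^{(m)}_{i,v}\,g_{i,v}(\theta^{(m)})\bigr)^2\ \le\ 2D\,\bigl(\lambda(\theta^{(m+1)})-\lambda(\theta^{(m)})\bigr)\ \longrightarrow\ 0 .
$$

The claim follows by continuity.

For part 3, note that the variables occurring in the polynomial $\prod_tf_{G_t}$ stay positive. Indeed, while they are all positive, so are the corresponding partial derivatives, and hence so are their counts in Eq. 4. Suppose now that $g_{i,v}(\theta^*)>0$. Then $\partial_{i,v}\lambda(\theta^*)>0$, so $x_{i,v}$ is one of these variables. By Eq. 4, the positive sequence $\theta^{(m)}_{i,v}$ is eventually non-decreasing. Thus $\theta^*_{i,v}\,g_{i,v}(\theta^*)>0$, contrary to part 2. $\square$

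We do not assert that the parameters always converge. The stopping rule depends only on the likelihood.

### 4.4 Local maxima and the naive algorithm

The proof is complete, and it remains to compare the result with the wording of [8]. If $\lambda$ is concave on a neighborhood of $\theta^*$ in $\Theta$, part 3 gives a true local maximum. In general, EM can converge to other stationary points [14], and PRISM is no exception. Both examples below use one switch `c`, with values 1 and 0 of probabilities $p$ and $q=1-p$.

**Example 1.** Make three trials. Define the observable atoms `odd` and `even` by the parity of the number of 1s, with one clause for each of the eight outcomes. All assumptions of [8] hold. For $\mathcal G=\langle\mathtt{odd}\rangle$,

$$
\Lambda=p^3+3pq^2=\frac{1+(2p-1)^3}{2},\qquad p^+-\frac12=\frac{p-\frac12}{p^2+3q^2}.
$$

The likelihood is strictly increasing, so its only local maximum is at $p=1$. But $p^2+3q^2>1$ for $p<\frac12$. Hence every run started in $(0,\frac12)$ stays in that interval and tends to $\frac12$. So "first-order maximal" cannot be replaced by "locally maximal", even with random initialization.

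We turn to the procedure *learn-naive* of [8]. It uses the family $\psi(G_t)$ of *explanations*, the minimal sets of switch atoms that imply $G_t$. These are assumed in [8] to be consistent and mutually exclusive. Put

$$
h_t(x)=\sum_{E\in\psi(G_t)}\ \prod_{\mathtt{msw}(i,n,v)\in E}x_{i,v}.
$$

The counts of *learn-naive* are $\sum_t\theta_{i,v}\,\partial_{i,v}h_t(\theta)/h_t(\theta)$, since $x_{i,v}\partial_{i,v}$ multiplies each monomial by its exponent of $x_{i,v}$.

An *unfolding* of $G_t$ is a list of switch atoms obtained from $G_t$ by repeatedly replacing a table atom with one of its t-explanations.

**Proposition 1.** *If no unfolding contains the same switch atom twice, learn-gEM and learn-naive make identical updates.*

*Proof.* The polynomial $f_{G_t}$ is a sum of one monomial for each unfolding, and $G_t$ is logically equivalent to the disjunction of the unfoldings. By minimality, each explanation is the set of atoms of some unfolding. As no atom is repeated, $f_{G_t}-h_t$ has non-negative coefficients. It vanishes at any positive $\theta\in\Theta$, where both polynomials give the probability of $G_t$. Hence $f_{G_t}=h_t$, and Eq. 4 shows that the counts agree. $\square$

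The hypothesis holds whenever each use of a switch in a derivation has a fresh trial-id, as in the HMM program of [8]. It cannot be dropped.

**Example 2.** Take the following program, with `g` and `g0` observable and `any` tabled.

```
g   :- msw(c,1,1), any.      g0  :- msw(c,1,0).
any :- msw(c,1,1).           any :- msw(c,1,0).
```

The atom `any` has probability one and is therefore independent of every atom, so the assumptions of [8] hold. The only explanation of `g` is $\{\mathtt{msw(c,1,1)}\}$, whereas $f_{\mathtt g}=x_{\mathtt c,1}(x_{\mathtt c,1}+x_{\mathtt c,0})$. On $\mathcal G=\langle\mathtt g\rangle$, *learn-naive* gives $p^+=1$ and *learn-gEM* gives $p^+=(1+p)/2$. Theorem 1 covers this program, although the reduction to *learn-naive* fails for it.

## 5 Complexity

Since the algorithm is unchanged, so is its cost. We recall the standard count in the manner of Earley [6]. Each pass takes constant time per occurrence of an atom in a t-explanation.

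Consider a PCFG in Chomsky normal form with $N$ non-terminals, and a sentence of length $L$. A t-explanation has bounded size and is determined by a rule and at most three positions in the sentence. An iteration over $T$ sentences therefore takes $O(N^3L^3T)$ time.

The same bound holds for the tabulated search, provided that table operations take constant time, each call is expanded once, and each distinct answer is returned once to each caller. A search step is then determined, up to a bounded number of choices, by a rule and at most three positions. For an HMM with $N$ states, two states and one position suffice, which gives $O(N^2LT)$.

## 6 Conclusion

We have proved the correctness of the graphical EM algorithm from one inequality, obtained by cancellation on the support graphs. At the new parameters this inequality shows that the likelihood increases. At the old parameters it identifies the computed counts with derivatives. The argument allows shared and zero parameters, and it also covers programs on which the graphical and naive algorithms differ.
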